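\documentclass[12pt]{amsart}
\usepackage[letterpaper,top=3cm,bottom=3cm,left=3.25cm,right=3.25cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1} (#2).\ }
\newcommand{\R}{\mathbb R}
\newcommand{\MP}{\mathcal M_P}
\newcommand{\CP}{\mathcal C_P}
\newcommand{\DP}{\mathcal D_P}
\newcommand{\EP}{\mathcal E_P}

\title[Annihilating equations and missing limits]{Annihilating Equations and Missing Limits of Translated Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

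\begin{abstract}
Sums of a fixed number of shifted kernels can converge to a function that is
not such a sum. Fern\'andez proved that, on the real line, adding kernel
derivatives recovers exactly these limits and produces a weakly sequentially
closed class. We give a simpler proof under the same hypotheses. In Fourier
variables, the centres become the roots of one linear differential equation,
and the theorem follows by passing to the limit in that equation. The proof
neither sorts the centres into clusters nor estimates coefficients in a basis.
It also gives the form of weak limits for kernels with no smoothness.
\end{abstract}

\maketitle

\section{Introduction}

A neural solver built from shifted kernels can keep its state bounded while
its parameters degenerate. Centres may merge or run to infinity, and the
weights may diverge. The limiting state can then lie outside the model, so
that a coercive energy has no minimizer there \cite{Zuazua}.

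The remedy is \emph{completion}: kernel derivatives are admitted as features.
The central theorem of Fern\'andez \cite[Theorem~3.2]{Fernandez} says that
completion is exact on the line. It supplies every weak limit and nothing else.

We prove this theorem by following an \emph{annihilating equation}. The
Fourier transform of a state is the transform of the kernel times a solution
of a constant-coefficient differential equation. After normalization, these
equations form a compact family, however the centres behave. A collision
produces a repeated root, and an escape lowers the order.

\subsection{Contributions}
The paper contributes the following.

\begin{itemize}[leftmargin=2.5em,labelsep=0.6em]
\item \textbf{One limit for collision and escape.}
We prove the completion theorem in full (Theorem~\ref{thm:main}) without
clusters, Newton bases, Gram matrices, linear independence of kernel
derivatives, or decay of correlations. The only auxiliary estimate is an
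elementary bound that does not involve the centres (Lemma~\ref{lem:bound}).

\item \textbf{Locating the role of smoothness.}
Regularity of the kernel is used only to approximate derivatives by
difference quotients. Weak limits have the derivative form for every
square-integrable kernel (Proposition~\ref{prop:rough}).
\end{itemize}

\subsection{Related work}
The ingredients of the proof are classical. Our contribution is to combine
them so that the cluster analysis becomes unnecessary.

\smallskip
\noindent\textbf{Derivative completion.}
Closing a nonlinear family by parameter derivatives goes back to
\(\gamma\)-polynomials \cite{deBoor,Braess} and, for radial basis networks,
to Girosi and Poggio \cite{GirosiPoggio}. The proof in
\cite[Appendix~A.2]{Fernandez} groups the centres twice, first by bounded
distance and then by common limit. It builds a divided-difference basis in
each group and finds its limit by the Hermite--Genocchi formula. It then
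bounds the coefficients through a Gram matrix, using independence within
clusters and decay between them. Fern\'andez and Zuazua
\cite[Lemma~2.1]{FZ} follow the same plan for Gaussians in any dimension.
Having obtained the form of a limit in this way, they divide by the Fourier
transform of the Gaussian to count centres \cite[Proposition~2.3]{FZ}.
The forward differences that we use for the easy inclusion are standard and
appear in \cite[Section~2.3]{FZ}.

\smallskip
\noindent\textbf{Exponential sums.}
The Fourier reduction of translates to exponential sums is familiar from
Prony methods \cite{PPT}. The description of such sums by differential
equations, and the loss of order when exponents escape, belong to the
existence theory of exponential approximation
\cite{Schmidt,Kammler,Braess}.

\smallskip
\noindent\textbf{Bounds from sets of positive measure.}
Lemma~\ref{lem:bound} is a weak, qualitative form of the Tur\'an--Nazarov
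inequality \cite{Turan,Nazarov}; see \cite{Friedland} for a recent proof of
that inequality. We do not use it, and prove the lemma directly from two
known ideas. Integrating a Tur\'an-type recurrence over its step is a
technique of K\'os \cite{Kos} and of Chen, Kane, Price and Song
\cite[Section~5]{CKPS}. Spreading a bound from a set of positive measure
along arithmetic progressions comes from the theory of functional equations
\cite{Kemperman,Kurepa}.

\section{Preliminaries}

An example displays the mechanism. We then define the model classes and
describe them in Fourier variables. Throughout, \(\partial=d/d\xi\), and
\(\widehat v(\xi)=(2\pi)^{-1/2}\int v(x)e^{-ix\xi}\,dx\) is the unitary
Fourier transform.

\subsection{A three-kernel example}
For \(K\in H^2(\R)\), the states
\[
u_n=n\bigl[K(\cdot+1/n)-K\bigr]+K(\cdot-n)
\]
converge weakly in \(H^1(\R)\) to \(K'\). Two centres collide and the third
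escapes. Here \(\widehat u_n=f_n\widehat K\), with multiplier
\(f_n(\xi)=n(e^{i\xi/n}-1)+e^{-in\xi}\), and
\[
\partial\,\Bigl(\partial-\frac in\Bigr)\Bigl(\frac1n\,\partial+i\Bigr)f_n=0.
\]
The diverging weights do not occur in this equation. Its limit is
\(i\partial^2f=0\), whose solutions \(c_0+c_1i\xi\) are the multipliers of
\(c_0K+c_1K'\).

\subsection{Model and Fourier preliminaries}
Fix integers \(m,P\ge1\) and a nonzero real-valued kernel
\(K\in H^{m+P-1}(\R)\).

\smallskip
\noindent\textbf{Translates and derivative sums.}
The model and its strong closure are
\[
\MP:=\Bigl\{\sum_{k=1}^Pw_kK(\cdot-b_k):w_k,b_k\in\R\Bigr\},
\qquad
\CP:=\overline{\MP}^{\,H^m(\R)}.
\]
Let \(\DP\subset H^m(\R)\) be the set of derivative sums
\begin{equation}\label{eq:sum}
u=\sum_{q=1}^{Q}\sum_{r=0}^{\nu_q-1}w_{q,r}K^{(r)}(\cdot-b_q),
\qquad \sum_{q=1}^Q\nu_q\le P,
\end{equation}
with real weights \(w_{q,r}\), distinct real centres \(b_q\), and integers
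\(\nu_q\ge1\). We allow \(Q=0\), which gives \(u=0\). Collecting equal
centres shows that \(\MP\subset\DP\).

\smallskip
\noindent\textbf{Multipliers.}
Let \(\EP\) be the set of functions
\begin{equation}\label{eq:multiplier}
f(\xi)=\sum_{q=1}^{Q}\sum_{r=0}^{\nu_q-1}c_{q,r}(i\xi)^re^{-ib_q\xi},
\qquad c_{q,r}\in\mathbb C,
\end{equation}
with \(Q\), \(b_q\) and \(\nu_q\) as in \eqref{eq:sum}. List the centres as
\(t_1,\dots,t_N\), with \(b_q\) repeated \(\nu_q\) times. Then
\eqref{eq:multiplier} is the general solution of
\begin{equation}\label{eq:ode}
\prod_{k=1}^{N}(\partial+it_k)\,f=0,
\qquad t_k\in\R,\quad 0\le N\le P.
\end{equation}
For \(N=0\) the equation reads \(f=0\). There are no further solutions among
distributions. Indeed, \((\partial+it)g=e^{-it\xi}\partial(e^{it\xi}g)\) is
smooth only if \(g\) is, so removing one factor at a time shows that every
solution is smooth.

The transform of \(K^{(r)}(\cdot-b)\) is \((i\xi)^re^{-ib\xi}\widehat K\).
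Hence, for real-valued \(u\in L^2(\R)\),
\begin{equation}\label{eq:dictionary}
u\in\DP
\quad\Longleftrightarrow\quad
\widehat u=f\widehat K\ \text{ for some }f\in\EP.
\end{equation}
For the implication from right to left, invert the transform and take real
parts. Since \(u\) and \(K\) are real, this gives \eqref{eq:sum} with
\(w_{q,r}=\operatorname{Re}c_{q,r}\).

\section{Main results: the completed class and its weak limits}

We first state the completion theorem, and then the part of it that survives
without smoothness. Both are proved in Appendix~\ref{app:proofs}.

\subsection{Derivative sums are exactly the limits}

\begin{theorem}[Exact completion; {\cite[Theorem~3.2]{Fernandez}}]
\label{thm:main}
For all integers \(m,P\ge1\) and every nonzero real-valued
\(K\in H^{m+P-1}(\R)\), the following hold in \(H^m(\R)\).
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Each element of \(\DP\) is the strong limit of a sequence in \(\MP\).
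\item If \(u_n\in\DP\) and \(u_n\rightharpoonup u\), then \(u\in\DP\).
This applies in particular to sequences in \(\MP\).
\item \(\CP=\DP\), and this set is weakly sequentially closed.
\end{enumerate}
\end{theorem}

By the direct method, (iii) gives a minimizer in \(\CP\) for every coercive,
weakly lower semicontinuous energy \cite[Corollary~3.1]{Fernandez}.

\begin{remark}[Zeros of the Fourier transform]
If \(|\widehat K|\) has a positive lower bound on each bounded interval, as
for Gaussian and Mat\'ern kernels, then bounded states have multipliers
bounded in \(L^2_{\mathrm{loc}}\), and the three steps of
Appendix~\ref{app:limit} are the whole proof. In general, \(\widehat K\) may
be supported on a nowhere dense set. Lemma~\ref{lem:bound} bounds the
multipliers for all kernels at once.
\end{remark}

\subsection{The form of the limits requires no smoothness}

\begin{proposition}[Square-integrable kernels]
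\label{prop:rough}
Assume only that \(K\in L^2(\R)\) is real-valued and nonzero. If
\(u_n\in\MP\) and \(u_n\rightharpoonup u\) in \(L^2(\R)\), then \(u\) has
the form \eqref{eq:sum}, with derivatives in the sense of distributions.
\end{proposition}

\begin{remark}[A model with no missing limits]
\label{rem:laplace}
Take \(m=1\) and \(K(x)=e^{-|x|}\). Since \(K\notin H^2(\R)\),
Theorem~\ref{thm:main} does not apply for \(P\ge2\). If the highest
derivative present at \(b_q\) in \eqref{eq:sum} has order \(r\ge1\), the sum
has a jump there (\(r=1\)) or contains a multiple of
\(\delta_{b_q}^{(r-2)}\) (\(r\ge2\)). The terms at other centres are smooth
near \(b_q\), so the sum is not in \(H^1(\R)\). By
Proposition~\ref{prop:rough}, \(\MP\) itself is therefore weakly
sequentially closed in \(H^1(\R)\).
\end{remark}

\section{Discussion and perspectives}

The budget \(\sum_q\nu_q\le P\) has a plain explanation: it bounds the order
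of a differential equation, and the order cannot increase in a limit. The
equation does not contain the weights, and its normalized coefficients stay
bounded for all positions of the centres. This is why collision and escape
need no separate treatment.

Two matters lie outside the present argument.
\begin{itemize}[leftmargin=2.5em,labelsep=0.6em]
\item \textbf{Behaviour of the parameters.}
The cluster decomposition of \cite{Fernandez} also describes the escaping
profiles and the coordinates near a collision. Theorem~\ref{thm:main} does
not need this information, but the coefficient-growth law
\cite[Theorem~3.3]{Fernandez} uses it. We do not reprove that law, nor the
separate result on tanh networks \cite[Theorem~3.1]{Fernandez}.
\item \textbf{Exact closure for rough kernels.}
Proposition~\ref{prop:rough} gives a necessary form for the limits. We have
not determined which sums of that form occur for a general kernel of low
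regularity.
\end{itemize}

\appendix

\section{Proofs of the main results}
\label{app:proofs}

\subsection{Bounded states have locally bounded multipliers}

\begin{lemma}[A bound independent of the centres]
\label{lem:bound}
Let \(0\ne K\in L^2(\R)\), and let \(I\) be a bounded interval. There is a
constant \(C=C(K,P,I)\) such that
\[
\sup_I|f|\le C\,\|f\widehat K\|_{L^2(\R)}\qquad\text{for all }f\in\EP.
\]
\end{lemma}

\begin{proof}
\step{1}{A recurrence}
Let \(S_hf:=f(\cdot+h)\). For a polynomial \(p\), the operator
\(1-e^{ibh}S_h\) maps \(p(\xi)e^{-ib\xi}\) to
\((p(\xi)-p(\xi+h))e^{-ib\xi}\), so it lowers the degree of \(p\). Thus
\(\prod_{k=1}^N(1-e^{it_kh}S_h)\) annihilates \eqref{eq:multiplier}.
Expanding the product and using \(|e^{it_kh}|=1\), we obtain
\begin{equation}\label{eq:recurrence}
|f(\xi)|\le2^P\max_{1\le j\le P}|f(\xi+jh)|
\qquad(\xi,h\in\R).
\end{equation}

\step{2}{One interval}
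Choose \(\varepsilon>0\) so that \(E:=\{|\widehat K|\ge\varepsilon\}\) has
positive measure. By Lebesgue's density theorem, there are \(a\in\R\) and
\(\ell>0\) such that
\[
\bigl|[a-(P+1)\ell,\,a+(P+1)\ell]\setminus E\bigr|\le\ell/P.
\]
Fix \(\xi\) with \(|\xi-a|\le\ell\). Each of the \(P\) conditions
\(\xi+jh\in E\) fails for a set of \(h\in[-\ell,\ell]\) of measure at most
\(\ell/P\), so all of them hold on a set of measure at least \(\ell\).
Squaring \eqref{eq:recurrence} and integrating over that set gives
\[
\ell\,|f(\xi)|^2
\le\frac{4^P}{\varepsilon^2}\sum_{j=1}^P\int_\R|(f\widehat K)(\xi+jh)|^2\,dh
\le\frac{4^PP}{\varepsilon^2}\,\|f\widehat K\|_{L^2}^2.
\]
This proves the lemma for \(I=[a-\ell,a+\ell]\).

\step{3}{Every interval}
Suppose that \(|f|\le M\) on a closed interval of length at least \(\ell\).
Then \eqref{eq:recurrence} with \(h=\pm\ell/P\) gives \(|f|\le2^PM\) on the
interval extended by \(\ell/P\) at both ends. A number of extensions
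independent of \(f\) covers \(I\).
\end{proof}

\subsection{The limiting equation and closure}
\label{app:limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\step{1}{Difference quotients}
Let \(D_hv:=(v(\cdot+h)-v)/h\). Its symbol \((e^{ih\xi}-1)/h\) has modulus
at most \(|\xi|\) and tends to \(i\xi\) as \(h\to0\). Since
\(K\in H^{m+P-1}\), dominated convergence gives \(D_h^rK\to K^{(r)}\) in
\(H^m\) for \(r<P\). Replace each \(K^{(r)}\) in \eqref{eq:sum} by
\(D_h^rK\). The result uses only the centres \(b_q-jh\) with
\(0\le j<\nu_q\), so it lies in \(\MP\). This proves (i).

\step{2}{The limiting multiplier}
Let \(u_n\in\DP\) converge weakly to \(u\), and write
\(\widehat u_n=f_n\widehat K\) with \(f_n\in\EP\). The sequence
\((\widehat u_n)\) converges weakly to \(\widehat u\) in \(L^2\), and is
therefore bounded there. By Lemma~\ref{lem:bound}, \((f_n)\) is bounded in
\(L^2(-R,R)\) for every \(R\). Along a diagonal subsequence, it converges
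weakly in all these spaces to some \(f\in L^2_{\mathrm{loc}}(\R)\). For
\(\varphi\in C_c^\infty(\R)\),
\[
\int\widehat u\,\varphi
=\lim_n\int f_n\widehat K\varphi
=\int f\widehat K\varphi,
\]
and hence \(\widehat u=f\widehat K\).

\step{3}{The limiting equation}
Each \(f_n\) solves an equation \eqref{eq:ode}, and by adding factors we may
take \(N=P\). Write its centres as \(t_{k,n}=\tan\alpha_{k,n}\) with
\(|\alpha_{k,n}|<\pi/2\). Multiplying by the cosines gives
\[
\prod_{k=1}^P\bigl(\cos\alpha_{k,n}\,\partial+i\sin\alpha_{k,n}\bigr)f_n=0.
\]
Along a further subsequence, \(\alpha_{k,n}\to\alpha_k\) for every \(k\).
The coefficients of the operator then converge, and
\(\partial^jf_n\to\partial^jf\) as distributions for every \(j\). Therefore
\[
\prod_{k=1}^P\bigl(\cos\alpha_k\,\partial+i\sin\alpha_k\bigr)f=0.
\]
A factor with \(\cos\alpha_k=0\) is the constant \(\pm i\). Any other factor
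is a nonzero multiple of \(\partial+i\tan\alpha_k\). So \(f\) solves an
equation \eqref{eq:ode}, that is, \(f\in\EP\). By \eqref{eq:dictionary},
\(u\in\DP\), which proves (ii).

Finally, \(\MP\subset\DP\subset\CP\) by (i), and \(\DP\) is strongly closed
by (ii). Thus \(\CP=\DP\), and (iii) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rough}]
For \(u_n\in\MP\) we still have \(\widehat u_n=f_n\widehat K\) with
\(f_n\in\EP\). Steps~2 and~3 above use only \(0\ne K\in L^2\) and weak
convergence in \(L^2\) to show that \(\widehat u=f\widehat K\) with
\(f\in\EP\). Invert the transform in the sense of tempered distributions and
take real parts.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Braess}
D.~Braess, \emph{Nonlinear Approximation Theory}, Springer, Berlin, 1986.

\bibitem{CKPS}
X.~Chen, D.~M. Kane, E.~Price, and Z.~Song, \emph{Fourier-sparse
interpolation without a frequency gap}, arXiv:1609.01361, 2016.

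\bibitem{deBoor}
C.~de~Boor, \emph{On the approximation by \(\gamma\)-polynomials}, in
Approximation with Special Emphasis on Spline Functions, Academic Press,
New York, 1969, pp.~157--183.

\bibitem{Fernandez}
D.~Fern\'andez, \emph{Singular parameters and missing limits in neural PDE
solvers}, arXiv:2610.06770, 2026.

\bibitem{FZ}
D.~Fern\'andez and E.~Zuazua, \emph{Adaptive Gaussian approximation of
elliptic problems}, arXiv:2612.04331, 2026.

\bibitem{Friedland}
O.~Friedland, \emph{A disk-growth Remez principle and a modular proof of the
measurable Tur\'an--Nazarov inequality}, arXiv:2606.24823, 2026.

\bibitem{GirosiPoggio}
F.~Girosi and T.~Poggio, \emph{Networks and the best approximation property},
Biol. Cybern., 63 (1990), pp.~169--176.

\bibitem{Kammler}
D.~W. Kammler, \emph{Existence of best approximations by sums of
exponentials}, J. Approx. Theory, 9 (1973), pp.~78--90.

\bibitem{Kemperman}
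J.~H.~B. Kemperman, \emph{A general functional equation}, Trans. Amer. Math.
Soc., 86 (1957), pp.~28--56.

\bibitem{Kos}
G.~K\'os, \emph{Two Tur\'an type inequalities}, Acta Math. Hungar., 119
(2008), pp.~219--226.

\bibitem{Kurepa}
S.~Kurepa, \emph{A property of a set of positive measure and its
application}, J. Math. Soc. Japan, 13 (1961), pp.~13--19.

\bibitem{Nazarov}
F.~L. Nazarov, \emph{Local estimates for exponential polynomials and their
applications to inequalities of the uncertainty principle type},
St. Petersburg Math. J., 5 (1994), pp.~663--717.

\bibitem{PPT}
T.~Peter, D.~Potts, and M.~Tasche, \emph{Nonlinear approximation by sums of
exponentials and translates}, SIAM J. Sci. Comput., 33 (2011),
pp.~1920--1947.

\bibitem{Schmidt}
E.~Schmidt, \emph{Zur Kompaktheit bei Exponentialsummen}, J. Approx. Theory,
3 (1970), pp.~445--454.

\bibitem{Turan}
P.~Tur\'an, \emph{On a New Method of Analysis and Its Applications}, Wiley,
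New York, 1984.

\bibitem{Zuazua}
E.~Zuazua, \emph{The coercivity gap in neural PDE solvers: parameter escape
and state convergence}, arXiv:2606.04018, 2026.

\end{thebibliography}

\end{document}
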